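# NEWTON-TYPE METHODS WITH A VANISHING PENALIZATION OF THE DISPLACEMENT: SHARP THRESHOLDS FOR CONVERGENCE OF THE ITERATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linesearch sequential quadratic programming in which the Hessian of the Lagrangian is shifted by a multiple of the identity that may tend to zero. The data are real analytic, or $C^2$ and semialgebraic. Suppose that the shift passes a curvature test and is at least proportional to the optimality residual. We prove that bounded iterates then converge to a single stationary point, provided that the linearized constraints are qualified and the multiplier estimates are kept bounded. No second-order condition at the limit, error bound, or bound on condition numbers is assumed. Among the powers of the residual, the first is the only one that gives both this property and quadratic convergence at strongly regular solutions: for every larger power, the method can oscillate between two minimizers of a polynomial. For the Levenberg–Marquardt method with a linesearch, the corresponding sharp threshold is the squared norm of the residual. The proofs rest on a Łojasiewicz inequality for the slope along the Newton direction.

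**Key words.** nonlinear programming, Newton's method, Levenberg–Marquardt method, exact penalization, Łojasiewicz inequality

**AMS subject classifications.** 90C30, 90C55, 65K05, 32B20

## 1. Introduction

### 1.1. Penalized Newton-type algorithms

Let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^p$, and let $(I,J)$ be a partition of $\{1,\dots,p\}$. We study the problem

$$(P)\qquad \min f(x)\ ;\quad g(x)\ll0,$$

where $z\ll0$ stands for $z_I\le0$, $z_J=0$. Norms without a subscript are Euclidean or spectral. Put $L(x,\lambda):=f(x)+\lambda^Tg(x)$ and $H(x,\lambda):=\nabla_x^2L(x,\lambda)$. For $\lambda_I\ge0$, the optimality residual is

$$R(x,\lambda):=\|\nabla_xL(x,\lambda)\|+\sum_{i\in J}|g_i(x)|+\sum_{i\in I}|\min(\lambda_i,-g_i(x))|.\tag{1}$$

A point $x$ is *stationary* if $R(x,\lambda)=0$ for some such $\lambda$.

Search directions are obtained from the quadratic program

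$$Q(x,M)\qquad \min_d\ \nabla f(x)^Td+\tfrac12d^TMd\ ;\quad g(x)+g'(x)d\ll0,$$

whose optimality system is

$$\begin{aligned}&\nabla f(x)+Md+g'(x)^T\mu=0,\\&g(x)+g'(x)d\ll0,\qquad\mu_I\ge0,\qquad\mu^T(g(x)+g'(x)d)=0.\end{aligned}\tag{2}$$

Following Bell [4] and Bonnans and Launay [6], we penalize the displacement by taking $M=H(x,\lambda)+\alpha\,\mathrm{Id}$. Bonnans and Launay obtain in this way a globally convergent extension of Newton's method. Under boundedness and qualification hypotheses, its limit points form a connected set of stationary points. They show that this set is a single point when a strong second-order condition holds.

This paper asks how much penalization is needed for the iterates themselves to converge when nothing is known about the limit points.

### 1.2. Local study

Superlinear convergence calls for $\alpha\to0$, and a common choice is $\alpha\approx R^\tau$. Without constraints, this gives the regularized Newton methods of Li, Fukushima, Qi, and Yamashita [12], Polyak [16], and Ueda and Yamashita [19]. For a system $F(x)=0$, the Levenberg–Marquardt parameter $\alpha=\|F(x)\|^\tau$ was studied by Yamashita and Fukushima [22] for $\tau=2$, and by Fan and Yuan [8] for $\tau\in[1,2]$.

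For nonconvex problems, convergence of the iterates of these methods has been derived from local error bounds. Hölderian bounds can be used instead, but the permitted values of $\tau$ then depend on exponents of the problem, which are usually unknown [2], [13].

### 1.3. Convergence of the iterates

For analytic functions, the gradient inequality of Łojasiewicz [14] can replace nondegeneracy hypotheses. It was applied to descent methods by Absil, Mahony, and Andrews [1] and by Attouch, Bolte, and Svaiter [3]. Variable metrics are treated in [9], [20], and sequential quadratic programming in [5], [21].

These arguments need a decrease comparable to the length of the step times the norm of a gradient at one of its endpoints. This is available for uniformly positive definite, bounded matrices. It is also available for cubic regularization [23], where $\alpha$ is of the order of $\|d\|$.

The choice $\alpha=\|\nabla f\|$ guarantees neither situation. For example, take $f(u,y)=u^4/4+y^2/2$ at the points $(u,u^2)$, with $u\downarrow0$. Then $\alpha\sim u^2$ and $\|d\|\sim u/4$, and the cosine of the angle between $d$ and $-\nabla f$ tends to zero.

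The closest result known to us is that of Liu, Pan, Wu, and Yang [13] on a regularized proximal Newton method. They obtain convergence of the iterates from the Kurdyka–Łojasiewicz property when $\tau=0$, and assume error bounds when $\tau\in(0,1)$.

### 1.4. Our contribution

We show that a Łojasiewicz inequality holds for the slope of the merit function *along the penalized Newton direction*, as soon as $\alpha$ is at least proportional to $R$ and a curvature test holds (Theorem 2.1). The inequality needs bounded multipliers but no constraint qualification, and the quadratic program may be nonconvex.

As in Kurdyka's proof of the gradient inequality [11], we select a curve on which the slope is nearly minimal. The new step is to differentiate $\nabla_xL$ along this curve. This shows that the Hessian is negligible with respect to $\alpha$ in the direction of the curve.

For analytic or $C^2$ semialgebraic data we deduce the following results.

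1. For $\tau\in[0,1]$, bounded sequences of the resulting algorithm for $(P)$ converge to a stationary point, if the linearized constraints are qualified (Theorem 3.1). For $\tau=1$, with least-norm directions and a second-order correction, the convergence is quadratic under the usual strong regularity hypotheses (Theorem 3.2).
2. With the Armijo rule, the regularized Newton method with $\tau\in[0,1]$ and the Levenberg–Marquardt method with $\tau\in[0,2]$ converge to a stationary point unless the iterates tend to infinity (Theorems 4.1 and 4.2). The first result allows a convex polyhedral term in the cost.
3. For every $\tau>1$, respectively $\tau>2$, convergence fails on a polynomial problem in two variables, from an open set of starting points (Theorems 5.1 and 5.2).

Thus the classical choices $\alpha=\|\nabla f\|$ and $\alpha=\|F\|^2$ are exactly the thresholds among power rules. We make no claim about the rate of convergence, or the convergence of multipliers, at degenerate limits. Our rule for $\alpha$ differs from that of [6], whose algorithms are not covered as they stand.

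## 2. A gradient inequality along the Newton direction

Throughout the paper we assume that

$$f,\ g\ \text{ are }C^2,\text{ and their restrictions to closed balls are globally subanalytic.}\tag{3}$$

Real analytic mappings and $C^2$ semialgebraic mappings satisfy (3). We write "subanalytic" for "globally subanalytic" and use three standard facts [7].

* A set defined by a first-order formula from subanalytic sets is subanalytic.
* A subanalytic family of nonempty sets has a subanalytic selection.
* A subanalytic function $\varphi:(0,\varepsilon)\to\mathbb R$ either vanishes near $0$, or equals $t^qu(t^{1/N})$ near $0$, where $q\in\mathbb Q$, $N\in\mathbb N$, and $u$ is analytic with $u(0)\ne0$.

Put $D:=t\,\frac{d}{dt}$ and $\hat\varphi:=\varphi-D\varphi$. The third fact gives $D\varphi=(q+o(1))\varphi$ as $t\downarrow0$. Therefore

$$D\varphi=O(\varphi),\qquad\text{and}\qquad D\varphi=o(1)\ \text{ if }\varphi\text{ is bounded};\tag{4}$$

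$$\begin{cases}\hat\varphi=o(t)&\text{if }\varphi=O(t),\\ \hat\varphi=(1-q+o(1))\varphi,\ \ 0\le q<1,&\text{if }\varphi\text{ is bounded and not }O(t).\end{cases}\tag{5}$$

We write $\varphi\asymp\chi$ when each of the two functions is $O$ of the other.

The constraint violation, the exact penalty function, and its predicted decrease are

$$V(x):=\sum_{i\in J}|g_i(x)|+\sum_{i\in I}\max(0,g_i(x)),\qquad\theta_r:=f+rV,\qquad\Delta:=rV(x)-\nabla f(x)^Td.$$

Given $\alpha>0$ and a solution $(d,\mu)$ of (2), define

$$B:=M+\sum_{i=1}^p\omega_i\nabla g_i(x)\nabla g_i(x)^T,\qquad\omega_i:=\begin{cases}\dfrac1{2|g_i(x)|+\alpha},&i\in J,\\[2ex]\dfrac{\min(1,\mu_i)}{2|g_i(x)|+\alpha},&i\in I.\end{cases}\tag{6}$$

The weights resemble those of primal-dual interior point methods. We shall ask for positive curvature of $B$ rather than of $M$. Since $B\succeq M$, this is a weaker requirement, and it will allow indefinite Hessians near a solution.

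**Lemma 2.1.** *Let $(d,\mu)$ satisfy (2), let $r\ge\|\mu\|_\infty+1$, and set $e:=V(x)+\sum_{i\in I}\mu_i\max(0,-g_i(x))$. Then*

$$d^TBd-d^TMd=\sum_i\omega_ig_i(x)^2\le\frac e2,\qquad\sum_i|\mu_ig_i(x)|\le re,\tag{7}$$

$$\Delta=d^TMd+rV(x)-\mu^Tg(x)\ \ge\ d^TMd+e\ \ge\ d^TBd+\frac e2.\tag{8}$$

*Proof.* If $\omega_i>0$, then $g_i'(x)d=-g_i(x)$ by (2). This gives the equality in (7). Moreover $\omega_i|g_i(x)|\le1/2$ for all $i$, and $\omega_i|g_i(x)|\le\mu_i/2$ for $i\in I$. The inequalities in (7) follow.

Multiplying the first line of (2) by $d$ and using complementarity gives the equality in (8). Finally,

$$\mu^Tg(x)\le(r-1)V(x)-\sum_{i\in I}\mu_i\max(0,-g_i(x)),$$

which together with (7) proves the rest. □

Fix $C\ge1$, $r\ge1$, and an orthogonal projection $\Pi$ of $\mathbb R^n$. We have $\Pi=\mathrm{Id}$ everywhere except in the proof of Theorem 4.1. A tuple $(x,\lambda,\alpha,M,d,\mu)$ is called *admissible* if $\alpha>0$, $\lambda_I\ge0$, $M$ is symmetric, (2) holds, and

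$$\|x\|\le C,\qquad\|\lambda\|\le C,\qquad\|\mu\|_\infty\le r-1,\tag{9}$$

$$R(x,\lambda)\le C\alpha,\qquad\|M-H(x,\lambda)\|\le C\alpha,\tag{10}$$

$$B\succeq(\alpha/C)\,\Pi,\qquad\|d\|\le C\|\Pi d\|.\tag{11}$$

By (8) and (11), admissible tuples satisfy

$$e\le2\Delta,\qquad d^TBd\le\Delta,\qquad\alpha\|d\|^2\le C^3\Delta.\tag{12}$$

**Theorem 2.1.** *Assume (3) and let $\bar\theta\in\mathbb R$. There exist $a\in(0,1]$, $\kappa>0$, and $t_0>0$ such that every admissible tuple with $0<\theta_r(x)-\bar\theta<t_0$ satisfies*

$$\Delta\ \ge\ \kappa\,(\theta_r(x)-\bar\theta)^{1-a}\,\|d\|.\tag{13}$$

The proof uses two lemmas, which are established after it.

*Proof.* For $t>0$, let $\sigma(t)$ be the infimum of the set consisting of $1$ and of the ratios $\Delta/\|d\|$ over all admissible tuples with $d\ne0$ and $\theta_r(x)=\bar\theta+t$. The function $\sigma$ is subanalytic, with values in $[0,1]$. If it is not $O(t)$, then $\sigma(t)\asymp t^q$ with $0\le q<1$, and (13) holds with $a=1-q$.

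Suppose therefore that $\sigma(t)=O(t)$. For small $t$ we select, subanalytically in $t$, one of these tuples with ratio less than $\sigma(t)+t$. We obtain a curve of admissible tuples such that

$$\theta_r(x(t))=\bar\theta+t,\qquad d(t)\ne0,\qquad\Delta(t)=O(t\|d(t)\|).\tag{14}$$

Put $\eta:=Dx$ and $z:=d+\eta$. By (4), $\eta=o(1)$. Lemma 2.2 gives $\alpha\asymp t$ and $\|d\|\asymp1$. By (11), $\|\Pi z\|$ is then bounded away from zero, and so is $z^TBz/t$. This contradicts Lemma 2.3. □

In the two lemmas, all quantities are evaluated on a subanalytic curve of admissible tuples satisfying (14), and $t\downarrow0$. We write $A:=g'(x)$ and $G:=\nabla_xL(x,\lambda)$. The chain rule gives $DG=H(x,\lambda)\eta+A^TD\lambda$. Using (10) and $\eta=o(1)$, we get

$$A\eta=Dg,\qquad M\eta=DG-A^TD\lambda+o(\alpha).\tag{15}$$

A subanalytic function has constant sign for small $t$. Hence (1) and (10) imply that

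$$G=O(\alpha),\quad V=O(\alpha),\quad\text{and for each }i,\ \ g_i=O(\alpha)\ \text{ or }\ \lambda_i=O(\alpha).\tag{16}$$

**Lemma 2.2.** *We have $\alpha\asymp t$ and $\|d\|\asymp1$.*

*Proof.* (a) Applying $D$ to the first relation of (14) gives

$$t=\nabla f^T\eta+r\,DV=G^T\eta-\lambda^TDg+r\,DV.\tag{17}$$

By (4) and (16), $DV=O(\alpha)$ and $\lambda_iDg_i=O(\lambda_ig_i)=O(\alpha)$. Thus $t=O(\alpha)$.

(b) We estimate the curvature in the direction $\eta$. By (15),

$$\eta^TM\eta=\eta^TDG-\sum_iDg_i\,D\lambda_i+o(\alpha).$$

The first term is $o(\alpha)$, because $DG=O(\alpha)$. In each product $Dg_i\,D\lambda_i$, one factor is $O(\alpha)$ and the other is $o(1)$, by (4) and (16). Hence $\eta^TM\eta=o(\alpha)$. Also $\sum_i\omega_i(Dg_i)^2=O(\Delta)$ by (4), (7), and (12). Therefore

$$\eta^TB\eta=o(\alpha)+O(\Delta).\tag{18}$$

(c) By (2) and (17),

$$d^TM\eta=-\nabla f^T\eta-\mu^TDg=-t+r\,DV-\mu^TDg.$$

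The last two terms are $O(e)=O(\Delta)$ by (4) and (7). The same holds for $d^T(B-M)\eta=-\sum_i\omega_ig_iDg_i$. Thus $d^TB\eta=-t+O(\Delta)$. Since $B\succeq0$, the Cauchy–Schwarz inequality, (12), and (18) give

$$t\le O(\Delta)+o\big(\sqrt{\alpha\Delta}\big).$$

On the other hand, (12) and (14) give

$$\alpha\Delta\le C^3\big(\Delta/\|d\|\big)^2=O(t^2).\tag{19}$$

It follows that $t=O(\Delta)$. Together with (a) and (19), this yields $\alpha\asymp t$ and $\Delta\asymp t$. Now $\|d\|$ is bounded above by (12), and bounded away from zero by (14). □

**Lemma 2.3.** *The vector $z=d+\eta$ satisfies $z^TBz\le o(t)$.*

*Proof.* By Lemma 2.2, $z$ is bounded and we may replace $\alpha$ by $t$ in (15) and (16). In particular $\hat G=o(t)$, by (5). Let $s:=-(g+Ad)$. This vector is bounded, and

$$s_I\ge0,\qquad s_J=0,\qquad\mu_is_i=\omega_is_i=0\quad\text{for all }i.$$

The first line of (2) reads $Md=-G-A^T(\mu-\lambda)$. Adding (15), we obtain

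$$Mz=-A^T(\mu-\hat\lambda)+o(t),\qquad Az=-(s+\hat g).$$

Consequently

$$z^TBz=\sum_iT_i+o(t),\qquad T_i:=\mu_i\hat g_i+\omega_i\hat g_i^2-\hat\lambda_i(s_i+\hat g_i).$$

We check that $T_i\le o(t)$ for every $i$.

(a) Suppose that $g_i=O(t)$, which covers all $i\in J$. Then $\hat g_i=o(t)$ and $\omega_i\hat g_i=O(\omega_ig_i)=O(1)$, so that $T_i=-\hat\lambda_is_i+o(t)$. If $i\in J$, then $s_i=0$. If $i\in I$, then $\lambda_i\ge0$, and (5) shows that $\hat\lambda_i$ is either nonnegative or $o(t)$. In each case $T_i\le o(t)$.

(b) Suppose that $g_i$ is not $O(t)$. By (16) we have $i\in I$, $g_i<0$, and $\lambda_i=O(t)$. Hence $\hat\lambda_i=o(t)$. By (5), for small $t$ we have $\hat g_i<0$ and $\omega_i|\hat g_i|\le2\omega_i|g_i|\le\mu_i$. Thus $\mu_i\hat g_i+\omega_i\hat g_i^2\le0$, and again $T_i\le o(t)$. □

Passing from (13) to convergence is the classical argument of [14], [1].

**Theorem 2.2.** *Assume (3), and let $\gamma>0$. Let $\{x^k\}$ have a limit point $\bar x$, and let $\theta_r(x^k)$ be nonincreasing. Suppose that, whenever $x^k$ lies in a fixed ball centered at $\bar x$, there are an admissible tuple $(x^k,\lambda^k,\alpha_k,M^k,d^k,\mu^k)$ and a number $\rho_k\ge0$ with*

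$$\theta_r(x^{k+1})\le\theta_r(x^k)-\gamma\rho_k\Delta_k,\qquad\|x^{k+1}-x^k\|\le C\rho_k\|d^k\|.$$

*Then $\sum_k\|x^{k+1}-x^k\|<\infty$ and $x^k\to\bar x$.*

*Proof.* Take $\bar\theta=\theta_r(\bar x)$, so that $\delta_k:=\theta_r(x^k)-\bar\theta$ decreases to $0$. Let $x^k$ be in the ball, with $\delta_k<t_0$. If $\delta_k>0$, then (13) and the concavity of $t\mapsto t^a$ give

$$\|x^{k+1}-x^k\|\le\frac C{\kappa\gamma}\,\frac{\delta_k-\delta_{k+1}}{\delta_k^{1-a}}\le\frac C{a\kappa\gamma}\,(\delta_k^a-\delta_{k+1}^a).\tag{20}$$

If $\delta_k=0$, then $\rho_k\Delta_k=0$, so $x^{k+1}=x^k$ by (12), and the last bound in (20) still holds.

Choose $k_0$ such that $\delta_{k_0}<t_0$ and $\|x^{k_0}-\bar x\|+C\delta_{k_0}^a/(a\kappa\gamma)$ is less than the radius of the ball. By induction, all later iterates stay in the ball. Summing (20) gives the result. □

## 3. A globally and quadratically convergent algorithm

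**Algorithm 1.**

0. Data: $c>0$, $\tau\ge0$, $\Lambda>0$, $\beta\in(0,1)$, $\gamma\in(0,1/2)$, and $(x^0,\lambda^0)$ with $\lambda^0_I\ge0$. Set $r_{-1}\leftarrow1$, $k\leftarrow0$.
1. Set $R_k\leftarrow R(x^k,\lambda^k)$, and stop if $R_k=0$. Set $\alpha_k\leftarrow c\min(1,R_k)^\tau$.
2. Set $M^k\leftarrow H(x^k,\lambda^k)+\alpha_k\mathrm{Id}$. Compute a solution $(d^k,\mu^k)$ of the optimality system of $Q(x^k,M^k)$, and the matrix $B^k$ given by (6). If there is no solution, or if the test
$$B^k\succeq\tfrac12\alpha_k\,\mathrm{Id}\tag{21}$$
fails, double $\alpha_k$ and repeat this step. Stop if $d^k=0$.
3. Set $r_k\leftarrow\max(r_{k-1},\lceil\|\mu^k\|_\infty\rceil+1)$ and $\Delta_k\leftarrow r_kV(x^k)-\nabla f(x^k)^Td^k$.
4. Choose $v^k$ with $\|v^k\|\le\|d^k\|$. Let $\rho_k$ be the largest $\rho\in\{1,\beta,\beta^2,\dots\}$ such that
$$\theta_{r_k}(x^k+\rho d^k+\rho^2v^k)\le\theta_{r_k}(x^k)-\gamma\rho\Delta_k.$$
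5. Set $x^{k+1}\leftarrow x^k+\rho_kd^k+\rho_k^2v^k$. Let $\lambda^{k+1}$ be the projection of $\mu^k$ onto $[-\Lambda,\Lambda]^p$. Set $k\leftarrow k+1$ and go to 1.

The algorithm can only stop at a stationary point. The vector $v^k$ may be zero; it leaves room for a second-order correction. Our qualification hypothesis at a point $x$ is that

$$g_J'(x)\text{ is onto, and some }z\text{ satisfies }\ g_J(x)+g_J'(x)z=0,\ \ g_I(x)+g_I'(x)z<0.\tag{22}$$

At feasible points this is the Mangasarian–Fromovitz condition. It is weaker than the linear independence hypothesis of [6].

**Theorem 3.1.** *Assume (3), and let $\tau\in[0,1]$. Suppose that the iterates of Algorithm 1 stay in a compact set on which (22) holds. Then the algorithm is well defined. If it does not stop, then*

(i) *the sequences $\{\alpha_k\}$, $\{d^k\}$, $\{\mu^k\}$, and $\{r_k\}$ are bounded;*

(ii) *$\sum_k\|x^{k+1}-x^k\|<\infty$, and $\{x^k\}$ converges to a stationary point of $(P)$.*

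*Proof.* The letter $K$ denotes constants independent of $k$. We omit the index $k$ when convenient.

(a) If $\alpha\ge2\|H(x,\lambda)\|$, the quadratic program is feasible and strongly convex, and (21) holds. Thus step 2 terminates. Since $\{\lambda^k\}$ is bounded, so are $\{\alpha_k\}$, $\{M^k\}$, and $\{R_k\}$. As $\tau\le1$, it follows that $R_k\le K\alpha_k$.

By (8) and (21),

$$\Delta_k\ge\tfrac12\alpha_k\|d^k\|^2>0.\tag{23}$$

Taylor's formula and the feasibility of $d$ for the linearized constraints give

$$\theta_r(x+\rho d+\rho^2v)\le\theta_r(x)-\rho\Delta+O(\rho^2),\qquad\rho\in[0,1],\tag{24}$$

uniformly for bounded $(x,d,v,r)$. Hence step 4 terminates.

(b) We prove (i). By (22) and compactness, there is $\delta>0$ with the following property: for each iterate $x$ and each $w$ with $\|w\|_\infty\le\delta$, some $z$ with $\|z\|\le K$ satisfies $g(x)+g'(x)z+w\ll0$. Taking $w_i=\delta\operatorname{sign}\mu_i$ and using (2), we get

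$$\delta\|\mu\|_1\le\mu^Tg'(x)(d-z)=-(\nabla f(x)+Md)^T(d-z)\le K(1+\|d\|)-d^TMd.$$

By (7) and (21), $-d^TMd\le\sum_i\omega_ig_i(x)^2\le\frac12\|g(x)\|_1$. Thus $\|\mu\|\le K(1+\|d\|)$.

Next apply (8) with $r=\|\mu\|_\infty+1$. Since $\lambda^T(g(x)+g'(x)d)\le0$,

$$\tfrac12\alpha\|d\|^2\le(\|\mu\|_\infty+1)V(x)+\|\nabla_xL(x,\lambda)\|\,\|d\|-\lambda^Tg(x)\le KR(x,\lambda)(1+\|d\|).$$

As $R_k\le K\alpha_k$, the sequence $\{d^k\}$ is bounded. Hence so are $\{\mu^k\}$ and $\{r_k\}$.

(c) The integers $r_k$ are nondecreasing, so they eventually equal some $r$. From then on, the tuples of the algorithm are admissible for $\Pi=\mathrm{Id}$ and a suitable $C$, and $\|x^{k+1}-x^k\|\le2\rho_k\|d^k\|$. By Theorem 2.2, the sequence has finite length and a limit $\bar x$.

(d) By (24), $\rho_k\ge\min(1,\Delta_k/K)$. Since $\rho_k\Delta_k\to0$, we have $\Delta_k\to0$. With (23), this gives

$$R_k\|d^k\|^2\to0.\tag{25}$$

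If $R_k\to0$ along a subsequence, then $\bar x$ is stationary because $\{\lambda^k\}$ is bounded. Otherwise $d^k\to0$, and we pass to the limit in (2) along a subsequence on which $\mu^k$ converges. □

For the local analysis we use the second-order correction of Mayne and Polak [15], in the form given in [6]. Consider the system

$$g(x^k+d^k)+g'(x^k)v\ll0,\qquad\text{with equality in row }i\text{ whenever }\mu_i^k>0.\tag{26}$$

We take for $v^k$ its least-norm solution if that solution exists and has norm at most $\|d^k\|$. Otherwise we take $v^k=0$.

**Theorem 3.2.** *In the setting of Theorem 3.1, let $\tau=1$ and let the second derivatives of $f$ and $g$ be locally Lipschitz. Let step 2 select a solution with $\|d^k\|$ minimal, and let $v^k$ be chosen as above. Suppose that the gradients of the constraints active at the limit $\bar x$ are linearly independent, that the multiplier $\bar\lambda$ satisfies $\|\bar\lambda\|_\infty<\Lambda$, and that*

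$$H(\bar x,\bar\lambda)\text{ is positive definite on }\ker g'_{I^*}(\bar x),\qquad I^*:=J\cup\{i\in I\ ;\ \bar\lambda_i>0\}.\tag{27}$$

*Then $\alpha_k=cR_k$ and $\rho_k=1$ for large $k$, and $(x^k,\lambda^k)$ converges Q-quadratically to $(\bar x,\bar\lambda)$.*

*Proof.* We use two known consequences of linear independence and (27).

* If $(x,M)\to(\bar x,H(\bar x,\bar\lambda)+\alpha\,\mathrm{Id})$ with $\alpha\ge0$, then (2) has solutions tending to $(0,\bar\lambda)$ (Robinson [18]).
* Near $(\bar x,\bar\lambda)$, we have $\varepsilon(x,\lambda):=\|x-\bar x\|+\|\lambda-\bar\lambda\|=O(R(x,\lambda))$ (Hager and Gowda [10]).

(a) Along a subsequence on which $R_k\to0$, we have $\lambda^k\to\bar\lambda$, so $d^k\to0$ by the first property and the choice of $d^k$. Along a subsequence on which $R_k$ stays away from zero, $d^k\to0$ by (25). Hence $d^k\to0$ and $\mu^k\to\bar\lambda$. It follows that $\lambda^{k+1}=\mu^k$ for large $k$, and that $R_k\to0$.

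The pair computed at the first trial value $\alpha_k=cR_k$ therefore exists for large $k$ and tends to $(0,\bar\lambda)$. Its weights satisfy $\omega_i\to\infty$ for $i\in I^*$. By (27) and Finsler's lemma, $B^k\succeq\delta\,\mathrm{Id}$ for some $\delta>0$ and all large $k$. So the first trial is accepted, and $\Delta_k\ge\delta\|d^k\|^2$ by (8).

(b) By linear independence, we can solve

$$g_i'(x)v=g_i(x)+g_i'(x)d-g_i(x+d)$$

for all constraints $i$ active at $\bar x$, with $v=O(\|d\|^2)$. This vector satisfies (26) for large $k$. Hence $v^k$ solves (26) and is $O(\|d^k\|^2)$.

At $x^+:=x+d+v^k$, both $V(x^+)$ and $\mu^Tg(x^+)$ are then $O(\|d\|^3)$. Since $\nabla_xL(x,\mu)=-Md$ and $M-H(x,\mu)\to0$,

$$\theta_r(x^+)=L(x^+,\mu)+O(\|d\|^3)=L(x,\mu)-\tfrac12d^TMd+o(\|d\|^2).$$

By (8), $\theta_r(x)-L(x,\mu)=\Delta-d^TMd\ge0$. Therefore

$$\theta_r(x)-\theta_r(x^+)\ge\tfrac12\Delta+o(\|d\|^2).$$

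As $\gamma<1/2$, part (a) shows that $\rho_k=1$ for large $k$.

(c) By (2) and Taylor's formula,

$$\varepsilon(x+d,\mu)=O(R(x+d,\mu))=O\big(\|d\|\,(\|d\|+\|\mu-\lambda\|+\alpha)\big).$$

Here $d\to0$, $\alpha=O(\varepsilon(x,\lambda))$, and $\|d\|+\|\mu-\lambda\|\le\varepsilon(x,\lambda)+\varepsilon(x+d,\mu)$. We first deduce that $\varepsilon(x+d,\mu)=O(\varepsilon(x,\lambda))$, and then that $\varepsilon(x+d,\mu)=O(\varepsilon(x,\lambda)^2)$. Adding $v^k=O(\|d^k\|^2)$ preserves this estimate. □

## 4. Regularized Newton and Levenberg–Marquardt algorithms

In this section, the *Armijo rule* for a function $\phi$ sets $x^{k+1}=x^k+\rho_kd^k$, where $\rho_k$ is the largest $\rho\in\{1,\beta,\beta^2,\dots\}$ such that

$$\phi(x^k+\rho d^k)\le\phi(x^k)-\gamma\rho\Delta_k.$$

The algorithms stop at stationary points, and a finite sequence is regarded as convergent.

Consider first $\phi=f+\psi$, where $\psi(x)=\max_{1\le j\le p}(a_j^Tx+b_j)$. Let $R_k:=\|x^k-\operatorname{prox}_\psi(x^k-\nabla f(x^k))\|$. Given $c_1>1$ and $c>0$, set

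$$\begin{aligned}\alpha_k&:=c_1\max\big(0,-\lambda_{\min}(\nabla^2f(x^k))\big)+cR_k^\tau,\qquad M^k:=\nabla^2f(x^k)+\alpha_k\mathrm{Id},\\ d^k&:=\operatorname*{argmin}_d\ \nabla f(x^k)^Td+\tfrac12d^TM^kd+\psi(x^k+d),\\ \Delta_k&:=\psi(x^k)-\psi(x^k+d^k)-\nabla f(x^k)^Td^k.\end{aligned}\tag{28}$$

For $\psi=0$ we have $R_k=\|\nabla f(x^k)\|$, and this is the method of [19]. The case $\psi=\|\cdot\|_1$ is also included.

**Theorem 4.1.** *Let $f$ satisfy (3), let $\tau\in[0,1]$, and let $\{x^k\}$ be generated by (28) and the Armijo rule. Then either $\|x^k\|\to\infty$, or $\{x^k\}$ has finite length and converges to a point $\bar x$ with $0\in\nabla f(\bar x)+\partial\psi(\bar x)$.*

*Proof.* Let $\bar x$ be a limit point. We apply §2 to the problem

$$\min_{x,\xi}\ f(x)+\xi\ ;\qquad a_j^Tx+b_j-\xi\le0,\quad j=1,\dots,p,$$

at the feasible points $(x^k,\psi(x^k))$. We take $r=2$, the projection $\Pi(x,\xi)=(x,0)$, the matrix $\operatorname{diag}(M^k,0)$, and the direction $(d^k,\psi(x^k+d^k)-\psi(x^k))$.

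System (2) holds with a multiplier in the unit simplex, and the predicted decrease is $\Delta_k$. Condition (11) holds because $M^k\succeq(1-1/c_1)\alpha_k\mathrm{Id}$ and $\psi$ is Lipschitz.

For $\lambda^k$ we take a multiplier of the same quadratic program with $M^k$ replaced by $\mathrm{Id}$. It also lies in the simplex, and the corresponding gradient of the Lagrangian has norm $R_k$. If $\lambda_j^k>0$, the $j$th affine function is maximal at a point at distance $R_k$ from $x^k$, so the $j$th constraint has value $O(R_k)$. The residual (1) is therefore $O(R_k)$, which is $O(\alpha_k)$ for $x^k$ near $\bar x$. Theorem 2.2 now gives finite length and $x^k\to\bar x$.

If $\bar x$ were not stationary, $\alpha_k$ would have a positive limit and $\{d^k\}$ would be bounded. As in part (d) of the proof of Theorem 3.1, we would get $\Delta_k\to0$, and hence $d^k\to0$. Passing to the limit in $0\in\nabla f(x^k)+M^kd^k+\partial\psi(x^k+d^k)$ gives a contradiction. □

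We turn to least squares, with $f=\frac12\|F\|^2$ and $F:\mathbb R^n\to\mathbb R^p$. The Levenberg–Marquardt direction and its predicted decrease are

$$d:=\operatorname*{argmin}_z\ \|F(x)+F'(x)z\|^2+\alpha\|z\|^2,\qquad\Delta:=-\nabla f(x)^Td.\tag{29}$$

**Theorem 4.2.** *Let $F$ satisfy (3), and let $\{x^k\}$ be generated by (29) and the Armijo rule for $f$, with $\alpha_k=c\|F(x^k)\|^\tau$, $c>0$, and $\tau\in[0,2]$.*

(i) *Either $\|x^k\|\to\infty$, or $\{x^k\}$ has finite length and converges to a stationary point of $f$.*

(ii) *Let $F(\bar x)=0$, and let $U$ be a neighborhood of $\bar x$. If $x^0$ is close enough to $\bar x$, then $\{x^k\}$ stays in $U$ and converges to a zero of $F$.*

*Proof.* (a) Fix $C$ and $\bar\theta\ge0$. We claim that (13) holds, with $f$ in place of $\theta_r$, for all pairs $(x,\alpha)$ with $\|x\|\le C$ and $f(x)\le C\alpha$. If not, the selection argument of Theorem 2.1 gives a subanalytic curve of such pairs with $f(x(t))=\bar\theta+t$, $d\ne0$, and $\Delta=O(t\|d\|)$.

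Put $\eta:=Dx=o(1)$ and $B:=F'(x)^TF'(x)+\alpha\,\mathrm{Id}$. Since $Bd=-\nabla f(x)$,

$$d^TBd=\Delta\ge\alpha\|d\|^2,\qquad d^TB\eta=-t,\qquad\eta^TB\eta=\|DF\|^2+o(\alpha).$$

As in (19), $\alpha\Delta=O(t^2)$. The Cauchy–Schwarz inequality then gives

$$t^2\le\Delta\|DF\|^2+o(t^2).\tag{30}$$

If $\bar\theta>0$, then $\alpha$ is bounded away from zero, so $\Delta=O(t^2)$. As $DF=o(1)$, this contradicts (30).

If $\bar\theta=0$, then $\|F\|^2=2t$. Each nonzero component of $F$ therefore has leading exponent at least $1/2$, whence

$$DF=O(\sqrt t),\qquad F-2DF=o(\sqrt t).$$

By (30), $t=O(\Delta)$. Hence $\alpha=O(t)$, and $\|d\|$ is bounded away from zero. Comparing $d$ with $z=-2\eta$ in (29), we get

$$\alpha\|d\|^2\le\|F-2DF\|^2+4\alpha\|\eta\|^2=o(t).$$

This contradicts $\alpha\ge t/C$ and proves the claim.

(b) Since $\tau\le2$, an inequality $f(x^k)\le C\alpha_k$ holds on each bounded set. If $\{x^k\}$ has a limit point, the proof of Theorem 2.2 gives (20), finite length, and convergence. If $F$ vanishes at the limit, the limit is stationary. Otherwise $\alpha_k$ has a positive limit, and the Armijo rule gives $\Delta_k\to0$, $d^k\to0$, and $\nabla f(x^k)\to0$. This proves (i).

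(c) For (ii), take $\bar\theta=0$. Since $f\ge0$, the induction based on (20) can start at $k=0$. It keeps the sequence in any prescribed ball around $\bar x$, provided that $x^0$ is close enough to $\bar x$. By the gradient inequality [14], [11], $f$ vanishes at all its stationary points near $\bar x$. Assertion (ii) now follows from (i). □

## 5. Optimality of the exponents

For $f(x)=x^2/2$ and $0<\tau<1$, Algorithm 1 with $v^k=0$ gives $|x^{k+1}|\sim c|x^k|^{1+\tau}$, and for $\tau=0$ it converges linearly. Quadratic convergence therefore requires $\tau\ge1$. We now show that convergence of the iterates can be lost for every $\tau>1$.

It is known that Newton steps need not be small near nonisolated minimizers; see Rebjock and Boumal [17]. The examples below arrange such steps into an attracting cycle.

**Theorem 5.1.** *Let $\tau>1$ and $c>0$. There exist a polynomial $f\ge0$ on $\mathbb R^2$ and a nonempty open set of starting points with the following property. Algorithm 1 without constraints and with $v^k=0$, and the method (28) with $\psi=0$, generate the same sequence. This sequence satisfies $\nabla^2f(x^k)\succ0$ and $\rho_k=1$ for all $k$, and*

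$$x^{2k}\to(1,0),\qquad x^{2k+1}\to(-1,0).$$

*Proof.* (a) Choose an even integer $m\ge4$ with $\tau(m-1)>m$. Let $f(u,y)=y^mh(u)$, where $h$ is a positive even polynomial to be specified. For $y>0$, write $d=(\xi,yb)$. After division by $y^m$, the cost of the quadratic program is

$$h'\xi+mhb+\tfrac12\big(h''\xi^2+2mh'\xi b+m(m-1)hb^2\big)+\frac\alpha{2y^m}(\xi^2+y^2b^2).\tag{31}$$

For $\alpha=c\|\nabla f\|^\tau=O(y^{\tau(m-1)})$, the coefficients of the last term tend to zero with $y$, uniformly for bounded $u$.

Put $P:=(m-1)h''-mh'^2/h$. Without its last term, (31) is strongly convex exactly when $P>0$, and its minimizer is then

$$\xi(u)=\frac{h'}P,\qquad b(u)=-\frac{h+h'\xi}{(m-1)h}.$$

The map $T(u):=u+\xi(u)$ is odd.

(b) We prescribe

$$h(1)=1,\qquad h'(1)=-\frac12,\qquad h''(1)=\frac{m+1}{4(m-1)}.$$

Then $P(1)=1/4$, $T(1)=-1$, and $b(1)=-2/(m-1)$. The derivative $T'(1)$ is a nonconstant affine function of $h'''(1)$, and we choose $h'''(1)$ so that $T'(1)=0$.

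A cubic polynomial in $u^2$ matches these four values. Adding a large multiple of $(u^2-1)^4$ makes it positive on $\mathbb R$ without changing them. This defines $h$.

(c) At $u=\pm1$, as $y\downarrow0$,

$$\frac\Delta{y^m}\to\frac{m+1}{m-1}\le\frac53,\qquad\frac{f(x)-f(x+d)}{y^m}\to1-\Big(1-\frac2{m-1}\Big)^m>1-\exp(-2)>\frac56.$$

By continuity, there exist $\delta>0$, $y_0>0$, and $q<1$ such that the following statements hold on the set $S:=\{(u,y)\ ;\ \big||u|-1\big|\le\delta,\ 0<y\le y_0\}$.

* We have $\|\nabla f\|\le1$ and $\nabla^2f\succ0$. Thus both methods use $\alpha=c\|\nabla f\|^\tau$.
* We have $f(x)-f(x+d)>\Delta/2$. Thus the unit step is accepted.
* We have $|T'(u)|\le1/2$.
* The new point $(u^+,y^+)$ satisfies $0<y^+\le qy$ and $|u^+-T(u)|\le\epsilon(y)$, where $\epsilon(y)\le\delta/2$ and $\epsilon(y)\to0$ as $y\downarrow0$.

In particular,

$$|u^++\operatorname{sign}u|\le\tfrac12\big||u|-1\big|+\epsilon(y).$$

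Hence $S$ is invariant, the sign of $u^k$ alternates, $y^k\to0$, and $|u^k|\to1$. Every interior point of $S$ with $u>0$ is a suitable starting point. □

The same proof applies with $\alpha=0$. Newton's method with the Armijo rule can therefore generate a bounded, nonconvergent sequence on a polynomial, even with positive definite Hessians at all iterates.

**Theorem 5.2.** *Let $\tau>2$, $c>0$, and $\gamma\le2/5$. There exist a polynomial mapping $F:\mathbb R^2\to\mathbb R^2$ and a nonempty open set of starting points from which the method (29), with $\alpha_k=c\|F(x^k)\|^\tau$ and the Armijo rule, takes only unit steps and satisfies $x^{2k}\to(1,0)$, $x^{2k+1}\to(-1,0)$.*

*Proof.* Choose an integer $m\ge2$ with $m(\tau-2)>2$, and an even polynomial $h$ with

$$h(1)=2m,\qquad h'(1)=-1,\qquad h''(1)=\frac{m+1}{2m}.$$

Let $F(u,y)=(y^m,\,y^{m+1}h(u))$. For $y>0$, write $d=(\xi,yb)$ with $b=(yw-1)/m$. After division by $y^{2m+2}$, the cost in (29) is

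$$w^2+\Big(h'\xi-\frac hm+\frac{m+1}m\,h\,yw\Big)^2+\frac\alpha{y^{2m+2}}(\xi^2+y^2b^2).$$

We have $\alpha=O(y^{m\tau})=o(y^{2m+2})$. As $y\downarrow0$, the coefficients of this quadratic function of $(\xi,w)$ therefore converge to those of $w^2+(h'\xi-h/m)^2$, uniformly for $u$ near $\pm1$. The limit is strongly convex. Thus the unit step satisfies, uniformly,

$$\frac{y^+}y\to1-\frac1m,\qquad u^+\to T(u):=u+\frac{h(u)}{mh'(u)}.$$

The map $T$ is odd, with $T(1)=-1$ and $T'(1)=0$.

Moreover $\|F(x+d)\|/\|F(x)\|\to(1-1/m)^m<\exp(-1)$. The optimal value in (29) equals $\|F(x)\|^2-\Delta$, so $\Delta\le\|F(x)\|^2$. For small $y$, it follows that

$$f(x)-f(x+d)\ge\tfrac12(1-\exp(-2))\,\Delta>\tfrac25\Delta,$$

and the unit step is accepted. The invariance argument in part (c) of the preceding proof gives the conclusion. □
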